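# A Short Convergence Proof for Zeroth-Order Optimization via Oblivious Randomized Sketching

Claude

*Autonomous unpublished manuscript*

**Abstract.** The main theorem of Ye, Chang and Chen (2025) concerns finite-difference descent along the columns of an oblivious sketch. On a strongly convex quadratic with Hessian $A$, each step contracts the optimality gap with high probability, down to a noise floor, at a rate governed by $\operatorname{tr}(A)$. We prove it in two steps: apply the sketching hypothesis to one matrix, and complete one square. The hypotheses, step size, rate and failure probability are unchanged, and the noise floor is smaller by a third. The proof invokes no outside result.

For Gaussian and Rademacher directions, a direct calculation replaces the approximate matrix product theorem behind the original query complexity bound and gives an explicit sketch size. The argument also extends to the Hessian-aware and smooth strongly convex settings.

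**Key words:** Zeroth-order Optimization, Randomized Sketching, High-Probability Convergence

## 1. Introduction

We study the problem
$$\min_{x\in\mathbb R^d}\phi(x)$$
when the only available information is a function $f$ that differs from $\phi$ by bounded noise. A standard zeroth-order optimization (ZOO) method takes finite differences of $f$ along a few random directions and uses them in a gradient step (Nesterov and Spokoiny 2017).

Ye, Chang and Chen (2025), abbreviated YCC below, let the directions be the columns of any oblivious sketch for matrix products. Their Theorem 1 gives a high-probability contraction for $\mu$-strongly convex quadratics with Hessian $A$. Their headline query complexity $\tilde{\mathcal O}(\frac{\operatorname{tr}(A)}{\mu}\log\frac1\epsilon)$ follows from it. This is the theorem we reprove.

The original proof passes through three lemmas. It splits the step into signal and noise, separates the two parts with two Young inequalities, and bounds the resulting four terms by applying the sketching hypothesis twice. The splitting can be avoided. If the vector of measured differences is kept whole, the cross term between signal and noise cancels exactly. The proof then asks so little of the sketch that one application of the hypothesis suffices.

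### 1.1. Related Work

Yue et al. (2023) obtained a trace-dependent rate in expectation for Gaussian directions. Akiyama (2026) extends such rates beyond quadratics, again in expectation and with mean-zero noise. Omiya et al. (2026) derive high-probability bounds for exact directional derivatives from moment conditions on the sketch. These arguments do not give the theorem of YCC. That theorem allows arbitrary bounded noise, and its hypothesis implies no moment bound because the sketch is unrestricted on an exceptional event. The only earlier proof we know is that of YCC. Ye and Luo (2026) use the same class of sketches for an adaptive method, and they also control curvature and gradient on separate events.

Our ingredients have precedents. Completing the square is the usual treatment of gradient descent with errors (Friedlander and Schmidt 2012, Lemma 2.1); we carry it out in the coordinates of the sketch. Handling two matrices through their concatenation or joint span is a familiar device in sketching (see Cohen et al. 2016, Lemma 1). Requiring a sketch to be bounded and to retain part of the gradient is standard for random subspace methods (Cartis et al. 2022). The framework, including the use of the matrix product property to control curvature, is due to YCC.

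### 1.2. Contributions

- **Proving the main theorem from one event and one square.** The complete proof is in Appendices A and B.1. It attains the stated failure probability $\delta/T$, whereas the original argument supports only $2\delta/T$ (Remark 2).
- **Making the query complexity self-contained.** For Gaussian and Rademacher directions, we verify directly the two inequalities that the proof uses. The theorem of Cohen et al. (2016) is no longer needed.
- **Reusing the argument for the extensions.** The Hessian-aware bound is a change of variables, and the smooth strongly convex case adds Taylor remainders. Sections 4 and 5 note where these statements differ from those printed by YCC.

## 2. Problem Setting and Challenges

### 2.1. Notations

We write $\|\cdot\|$, $\|\cdot\|_2$ and $\|\cdot\|_F$ for the Euclidean, spectral and Frobenius norms, and $\|x\|_A=\|A^{1/2}x\|$ for $A\succeq0$. The minimizer of $\phi$ is $x^*$. At an iterate $x_t$, we put
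$$\Delta_t=\phi(x_t)-\phi(x^*),\qquad \nabla_t=\nabla\phi(x_t).$$

### 2.2. Assumptions

Each condition below is imposed for all $x,h\in\mathbb R^d$. The main theorem uses the first three.

**Assumption 1.** For a fixed $A\succeq0$, $\ \phi(x+h)=\phi(x)+\langle\nabla\phi(x),h\rangle+\frac12\|h\|_A^2$.

**Assumption 2.** For some $\mu>0$, $\ \phi(x+h)\ge\phi(x)+\langle\nabla\phi(x),h\rangle+\frac\mu2\|h\|^2$.

**Assumption 3.** $|f(x)-\phi(x)|\le\sigma$.

**Assumption 4.** $\phi(x+h)\le\phi(x)+\langle\nabla\phi(x),h\rangle+\frac L2\|h\|^2$.

**Assumption 5.** $\|\nabla^2\phi(x+h)-\nabla^2\phi(x)\|_2\le\widehat L\|h\|$.

Minimizing both sides of Assumption 2 over $h$ gives
$$\|\nabla_t\|^2\ge2\mu\Delta_t.\tag{1}$$

### 2.3. Gradient Estimation and Its Challenges

**Algorithm 1.** Fix $x_0$ and $\alpha>0$. For $t=0,\dots,T-1$, draw $S_t\in\mathbb R^{d\times\ell}$ independently of the past, with columns $s_t^{(i)}$. Form $z_t\in\mathbb R^\ell$ and update by
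$$z_t^{(i)}=\frac{f(x_t+\alpha s_t^{(i)})-f(x_t-\alpha s_t^{(i)})}{2\alpha},\qquad x_{t+1}=x_t-\eta_tS_tz_t.$$

All probabilities concerning a single step are conditional on the past.

A step can fail because the sketched directions carry too much curvature, or because they miss the gradient. We will show that it is enough to have, for $S=S_t$ and $q=\nabla_t$,
$$\eta\|A^{1/2}S\|_2^2\le1\qquad\text{and}\qquad\|S^\top q\|^2\ge\tfrac14\|q\|^2.\tag{2}$$

### 2.4. Oblivious Randomized Sketching Matrix

**Definition 1** (YCC, Definition 1). Let $k\ge1$. A random $S\in\mathbb R^{d\times\ell}$ is an *oblivious $(\gamma,k,p)$-sketch* if, for each fixed $B\in\mathbb R^{d\times d}$, with probability at least $1-p$,
$$\|B^\top(SS^\top-I)B\|_2\le\gamma\Big(\|B\|_2^2+\frac{\|B\|_F^2}{k}\Big).\tag{3}$$

## 3. Convergence Analysis for Convex Quadratic Function

Both conditions in (2) come from a single instance of (3).

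**Lemma 1.** *Let $S$ be an oblivious $(\frac14,k,p)$-sketch. Fix $A\succeq0$, $q\in\mathbb R^d$ and $\eta>0$ with $\eta\,(5\|A\|_2+\operatorname{tr}(A)/k)\le1$. With probability at least $1-p$, (2) holds and $\|S^\top q\|^2\le\frac74\|q\|^2$.*

The last inequality is used only in Section 5.

**Theorem 1.** *Suppose Assumptions 1–3 hold. Run Algorithm 1 with oblivious $(\frac14,k,\frac\delta T)$-sketches and $\eta_t=\eta=(5\|A\|_2+\operatorname{tr}(A)/k)^{-1}$. Let $F\ge\frac{2\ell\sigma^2}{\mu\alpha^2}$. For each $t$, with probability at least $1-\delta/T$,*
$$\Delta_{t+1}-F\le\Big(1-\frac{\mu\eta}{4}\Big)(\Delta_t-F).\tag{4}$$

The choice $F=\frac{3\ell\sigma^2}{\mu\alpha^2}$ is exactly Theorem 1 of YCC.

**Corollary 1.** *In the setting of Theorem 1, let $0<\epsilon<\Delta_0$ and $T=\lceil\frac4{\mu\eta}\log\frac{\Delta_0}{\epsilon}\rceil$. Then $\Delta_T\le\epsilon+F$ with probability at least $1-\delta$. If $\ell=\mathcal O(k+\log\frac T\delta)$ and $k>\log\frac T\delta$, the numbers of iterations and queries are*
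$$T=\mathcal O\Big(\Big(\frac{\|A\|_2}{\mu}+\frac{\operatorname{tr}(A)}{\mu\ell}\Big)\log\frac1\epsilon\Big),\qquad Q=\mathcal O\Big(\frac{\ell\|A\|_2+\operatorname{tr}(A)}{\mu}\log\frac1\epsilon\Big),$$
*with $\Delta_0$ treated as a constant. The same conclusions hold without assuming Definition 1 if $\sqrt\ell\,S_t$ has independent standard Gaussian or Rademacher entries and $\ell\ge\max\{4k,\,11\log\frac{2T}{\delta}\}$.*

**Remark 1.** Our proof shares two elementary facts with that of YCC: central differences are exact on quadratics, and (1) holds. Between these two facts, YCC use the conditions
$$\eta\|A^{1/2}S\|_2^2\le\tfrac14\qquad\text{and}\qquad\|S^\top q\|^2\ge\tfrac12\|q\|^2.\tag{5}$$
Completing the square gives the same rate from (2), which is weaker by factors of four and two. This slack lets one test matrix serve for both conditions. It also makes a crude net argument sufficient in Appendix C.

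**Remark 2.** Lemma 3 of YCC asserts (5) with probability $1-p$, where $p=\delta/T$. Its proof intersects two events, each of which may fail with probability $p$. The resulting factor of two does not affect the complexity order, but it cannot be removed from that lemma.

To see this, take $d=\ell=2$, $k=1$ and $p\le\frac12$. Let $SS^\top$ equal $\operatorname{diag}(\frac74,1)$ or $\operatorname{diag}(1,\frac14)$ with probability $p$ each, and $I$ otherwise. If $B$ has rows $b_1,b_2$, the left side of (3) is $\frac34\|b_i\|^2$ in the $i$-th exceptional outcome. For $\gamma=\frac14$, the right side is at least $\frac34\min_i\|b_i\|^2$. At most one outcome therefore violates (3), so $S$ is a $(\frac14,1,p)$-sketch.

Now let $A=\operatorname{diag}(1,\frac12)$ and $q=(0,1)^\top$, so that $\eta=\frac2{13}$. The first outcome has $\eta\|A^{1/2}S\|_2^2=\frac7{26}>\frac14$, and the second has $\|S^\top q\|^2=\frac14<\frac12$. Thus (5) fails with probability $2p$.

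## 4. Hessian-Aware ZOO with Randomized Sketching

Let $H_t\succ0$ be determined before $S_t$ is drawn. The Hessian-aware method is Algorithm 1 with $H_t^{-1/2}S_t$ in place of $S_t$. Put $A_t=H_t^{-1/2}AH_t^{-1/2}$.

**Theorem 2.** *Suppose Assumptions 1–3 hold, $\rho_tH_t\preceq A$ with $\rho_t>0$, and $S_t$ is an oblivious $(\frac14,k,\frac\delta T)$-sketch. Let $\eta_t=(5\|A_t\|_2+\operatorname{tr}(A_t)/k)^{-1}$ and $F\ge\frac{2\ell\sigma^2}{\rho_t\alpha^2}$. With probability at least $1-\delta/T$, the Hessian-aware step satisfies*
$$\Delta_{t+1}-F\le\Big(1-\frac{\rho_t\eta_t}{4}\Big)(\Delta_t-F).$$

**Remark 3.** This is the form of their Theorem 2 that YCC use to prove their Corollary 2. Their printed theorem omits the coefficient $5$ in the contraction factor, and we do not claim that version. Their printed direction also has a factor $1/\ell$, which is absent from their analysis and from ours.

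## 5. Convergence Analysis for Smooth and Strongly Convex Function

Following YCC, put
$$C_1=\sup_x\Big(5\|\nabla^2\phi(x)\|_2+\frac{\operatorname{tr}\nabla^2\phi(x)}k\Big),\qquad C_2=\sqrt{\frac54+\frac d{4k}},\qquad C_3=\ell C_2^2.$$
One may instead take $C_3=d$ when $\|S_t\|_F^2=d$ always holds. We abbreviate
$$V=\frac{\sqrt\ell\,\sigma}{\alpha},\qquad W_t=\frac{\widehat L\alpha^2\|S_t\|_F^3}{6},\qquad W=\frac{\widehat L\alpha^2C_3^{3/2}}6,\qquad c=\frac{\widehat LC_2^3}{24C_1^2}.$$
In this notation, their noise floor is $C_4=\mu^{-1}\big(20(V^2+W^2)+64c(V^3+W^3)\big)$ and their local region is $c\sqrt{2L\Delta_t}\le\frac1{64}$.

**Theorem 3.** *Suppose Assumptions 2–5 hold and $S_t$ is an oblivious $(\frac14,k,\frac\delta T)$-sketch.*

*(a) If $\eta_t=\eta=((5+d/k)L)^{-1}$, then with probability at least $1-\delta/T$,*
$$\Delta_{t+1}\le\Big(1-\frac{\mu\eta}4\Big)\Delta_t+\eta(V^2+W_t^2).$$

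*(b) If $c\sqrt{2L\Delta_t}\le\frac1{64}$ and $\eta_t=\eta=\frac1{2C_1}$, then with probability at least $1-2\delta/T$,*
$$\Delta_{t+1}-C_4\le\Big(1-\frac{\mu}{8C_1}\Big)(\Delta_t-C_4).$$

**Remark 4.** Part (a) implies the global part of Theorem 3 of YCC. Part (b) is their local inequality. They state it with failure probability $\delta/T$, but their argument intersects three sketching events. Ours uses two, and we claim only $2\delta/T$ there.

## 6. Conclusion

The trace-dependent contraction of sketched ZOO follows from the two inequalities in (2) by completing a square. For any oblivious sketch, these inequalities are read off from the two diagonal blocks of one matrix product estimate. This proves the main theorem of YCC with its stated probability and a smaller noise floor.

## Appendix A. Proof of Lemma 1

Write $q=\|q\|e$ with $e$ a unit vector, and let
$$B=\big[\sqrt\eta\,A^{1/2},\ e\big]\in\mathbb R^{d\times(d+1)}.$$
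Definition 1 applies to $B$: since $B$ has a nonzero kernel, an orthogonal matrix acting on the right makes its last column zero, and this changes neither side of (3).

Because $BB^\top=\eta A+ee^\top$ and $k\ge1$, with probability at least $1-p$,
$$\|B^\top(SS^\top-I)B\|_2\le\frac14\Big(\eta\|A\|_2+1+\frac{\eta\operatorname{tr}(A)+1}{k}\Big)\le\frac34-\eta\|A\|_2.$$
The diagonal blocks $\eta A^{1/2}SS^\top A^{1/2}-\eta A$ and $\|S^\top e\|^2-1$ obey the same norm bound. Hence $\eta\|A^{1/2}S\|_2^2\le\frac34$ and $\frac14\le\|S^\top e\|^2\le\frac74$. ∎

## Appendix B. Proof of Theorems and Corollaries

Throughout, write $S=S_t$, $z=z_t$ and $u=S^\top\nabla_t$.

### B.1. Proof of Theorem 1

By Assumption 1, $\phi(x_t+\alpha s)-\phi(x_t-\alpha s)=2\alpha\langle\nabla_t,s\rangle$. By Assumption 3, every entry of $z-u$ therefore has absolute value at most $\sigma/\alpha$.

By Lemma 1, (2) holds for $q=\nabla_t$ with probability at least $1-\delta/T$. On that event,
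$$\begin{aligned}
\Delta_{t+1}-\Delta_t&=-\eta\langle u,z\rangle+\frac{\eta^2}2\|A^{1/2}Sz\|^2\\
&\le-\eta\langle u,z\rangle+\frac\eta2\|z\|^2\;=\;\frac\eta2\|z-u\|^2-\frac\eta2\|u\|^2.
\end{aligned}\tag{6}$$
Here $\|z-u\|^2\le\ell\sigma^2/\alpha^2\le\frac\mu2F$, while $\|u\|^2\ge\frac14\|\nabla_t\|^2\ge\frac\mu2\Delta_t$ by (2) and (1). Thus $\Delta_{t+1}-\Delta_t\le-\frac{\mu\eta}4(\Delta_t-F)$, which is (4). ∎

### B.2. Proof of Corollary 1

With probability at least $1-\delta$, (4) holds at all $T$ steps. Since $0<\mu\eta/4<1$,
$$\Delta_T-F\le(1-\mu\eta/4)^T(\Delta_0-F)\le\exp(-\mu\eta T/4)\,\Delta_0\le\epsilon.$$
The conditions on $\ell$ and $k$ give $1/k=\mathcal O(1/\ell)$, and $Q=2\ell T$. This proves the two counts.

Appendix B.1 uses the sketch only through (2). For the final assertion, Lemma 2 in Appendix C supplies (2) in place of Lemma 1. ∎

### B.3. Proof of Theorem 2

Fix $t$ and use the variable $y=H_t^{1/2}x$. The objective becomes a quadratic with Hessian $A_t\succeq\rho_tI$, with the same optimality gaps and the same noise bound. The Hessian-aware step becomes a step of Algorithm 1 with sketch $S_t$. Apply Theorem 1 with $(A_t,\rho_t)$ in place of $(A,\mu)$. ∎

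### B.4. Proof of Theorem 3

Under Assumption 5, the second-order Taylor remainder at displacement $h$ is at most $\widehat L\|h\|^3/6$ in absolute value. Hence $|z^{(i)}-u^{(i)}|\le\sigma/\alpha+\widehat L\alpha^2\|s_t^{(i)}\|^3/6$, and
$$r:=\|z-u\|\le V+W_t.$$

(a) Apply Lemma 1 with $A=LI$ and $q=\nabla_t$. By Assumption 4, (6) holds with its first equality replaced by "$\le$". Now use $r^2\le2(V^2+W_t^2)$ and $\|u\|^2\ge\frac\mu2\Delta_t$.

(b) Apply Lemma 1 with $A=2\nabla^2\phi(x_t)$ and $q=\nabla_t$, and apply (3) with $B=I$. Both events hold with probability at least $1-2\delta/T$. The second gives $\|S\|_2\le C_2$, so $W_t\le W$. Taylor's formula and (2) yield
$$\frac{\Delta_{t+1}-\Delta_t}{\eta}\le-\langle u,z\rangle+\frac14\|z\|^2+c\|z\|^3=\frac{r^2-\|u\|^2}{2}+\Big(c\|z\|-\frac14\Big)\|z\|^2.$$

Minimizing Assumption 4 over $h$ gives $\|\nabla_t\|^2\le2L\Delta_t$, so $c\|u\|\le2c\|\nabla_t\|\le\frac1{32}$. If the last term in the display is positive, then $\|z\|>8\|u\|$, and so $\|z\|\le\frac87r$. That term is therefore always at most $2cr^3\le8c(V^3+W^3)$. Using $\|u\|^2\ge\frac\mu2\Delta_t$ again,
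$$\frac{\Delta_{t+1}-\Delta_t}{\eta}\le-\frac\mu4\Delta_t+V^2+W^2+8c(V^3+W^3)\le-\frac\mu4(\Delta_t-C_4).$$
Since $\eta=1/(2C_1)$, this is the claim. ∎

## Appendix C. A Lemma for Gaussian and Rademacher Sketches

This appendix serves only the final assertion of Corollary 1. It uses three standard techniques: a two-moment lower tail bound (Achlioptas 2003), Gaussian linearization (Hsu et al. 2012), and a net on the sphere (as in Rudelson and Vershynin 2013).

**Lemma 2.** *Let $S=G/\sqrt\ell$, where $G\in\mathbb R^{d\times\ell}$ has independent standard Gaussian or Rademacher entries and $\ell\ge\max\{4k,11\log\frac2p\}$. For $A\ne0$, $q$ and $\eta$ as in Lemma 1, (2) holds with probability at least $1-p$.*

**Proof.** We show that each inequality in (2) fails with probability at most $\exp(-\ell/11)\le p/2$.

*The gradient inequality.* We may assume $\|q\|=1$. The squared entries $Y_i$ of $G^\top q$ are independent, with $\mathbb EY_i=1$ and $\mathbb EY_i^2\le3$. From $\exp(-y)\le1-y+y^2/2$ for $y\ge0$, we get $\mathbb E\exp(-Y_i/4)\le1-\frac5{32}$. Markov's inequality gives
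$$\mathbb P\Big(\sum_iY_i<\frac\ell4\Big)\le\exp\Big(\frac\ell{16}-\frac{5\ell}{32}\Big)\le\exp(-\ell/11).$$

*The curvature inequality.* Rescale $A$ and $\eta$ so that $\|A\|_2=1$. Let $\lambda_i\in[0,1]$ be the eigenvalues of $A$, and put $X=A^{1/2}G$. Fix a unit vector $y\in\mathbb R^\ell$ and take an independent $w\sim N(0,I_d)$. Since $\mathbb E\exp(aG_{ij})\le\exp(a^2/2)$ for all real $a$,
$$\mathbb E\exp(0.45\|Xy\|^2)=\mathbb E\exp\big(\sqrt{0.9}\,\langle w,Xy\rangle\big)\le\mathbb E\exp(0.45\|w\|_A^2)=\prod_i(1-0.9\lambda_i)^{-1/2}\le10^{\operatorname{tr}(A)/2}.$$
The last step uses $10^{-\lambda}\le1-0.9\lambda$ on $[0,1]$, which holds by convexity.

A maximal $\frac12$-separated subset of the unit sphere in $\mathbb R^\ell$ has at most $5^\ell$ points, by comparing volumes. One of its points $y$ lies within $\frac12$ of a top right singular vector $v$ of $X$. Then $\langle y,v\rangle\ge\frac78$, so $\|Xy\|\ge\frac78\|X\|_2$.

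If the curvature inequality fails, then $\|X\|_2^2>\ell/\eta\ge5\ell+4\operatorname{tr}(A)$. Since $0.45\cdot\frac{49}{64}>0.344$, Markov's inequality and a union bound over the net show that this has probability at most
$$5^\ell\,10^{\operatorname{tr}(A)/2}\exp\big(-0.344\,(5\ell+4\operatorname{tr}(A))\big)\le\exp(-0.11\,\ell)\le\exp(-\ell/11).$$
Here we used $\log5<1.61$ and $\frac12\log10<1.16$. ∎
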